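\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\faircost}{\operatorname{fair-cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}

\title{The Approximability of Socially Fair Clustering\\ with a Random Number of Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed $p$, Makarychev and Vakilian approximate socially fair $\ell_p$-clustering with $\ell$ groups within a factor of $O(\log\ell/\log\log\ell)$. The lower bounds that match this factor use a carefully chosen number of centers $k$. We determine how far the factor can be improved on average over $k\in\{1,\dots,n\}$, when the $n$ points and the groups remain worst-case.

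For every fixed $p\ge1$ and $\eps>0$, we prove that no polynomial-time algorithm has average ratio $(2-\eps)\ln\ln\ell$, even on the line, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. The bound extends to randomized algorithms under the randomized form of the assumption. It is tight, including the leading constant: a randomized algorithm achieves average ratio $2\ln\ln\ell+O_p(1)$ in every metric.

We also determine how many values of $k$ can be hard. A deterministic algorithm finds an $\alpha$-approximation for all but a $(2+o(1))/\alpha$ fraction of the values of $k$, as $\alpha\to\infty$, for any number of groups. For every fixed $\alpha\ge2$, lowering this fraction to $(2-\eps)/\alpha$ is NP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering of small total cost may still serve some demographic group poorly. Socially fair clustering, proposed by \citet{ABV} and \citet{GSV21}, addresses this by minimizing the cost of the worst-off group. The same objective appeared earlier in the robust $k$-medians problem of \citet{AGGN}. In many applications the number of centers is a design parameter: one computes clusterings for a range of values of $k$ and then chooses among them. We study how well this whole trade-off curve can be approximated.

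\begin{definition}[Socially Fair $\ell_p$-Clustering]
An instance consists of an $n$-point metric space $(P,d)$ and $\ell$ groups, given by weight functions $w_1,\dots,w_\ell:P\to\mathbb{R}_{\ge0}$. The fair cost of a nonempty set of centers $C\subseteq P$ is
\[
\faircost(C)=\max_{j\in[\ell]}\sum_{u\in P}w_j(u)\,d(u,C)^p .
\]
For $k\in[n]$, let $\opt_k$ be the least fair cost of a set of at most $k$ centers.
\end{definition}

The cases $p=1$ and $p=2$ are socially fair $k$-medians and $k$-means. \citet{MV} gave an $e^{O(p)}\frac{\log\ell}{\log\log\ell}$-approximation algorithm. The natural LP has an integrality gap of $\Omega(\ell)$ \citep{ABV}, so their algorithm rounds a strengthened LP. They also found a matching gap instance for that LP, and a bicriteria algorithm that opens $k/(1-\gamma)$ centers and pays $e^{O(p)}\opt_k/\gamma$. \citet{BCMN} had shown that a ratio of $o(\log\ell/\log\log\ell)$ is impossible unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$.

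These results settle the order of the ratio for the worst $k$. However, both lower bounds choose $k$ very close to $n$. For example, the gap instance of \citeauthor{MV} has $n=k+\lfloor\sqrt k\rfloor$ points, and its gap is $O(1)$ for every budget below $0.99n$. Their bicriteria theorem does not say what happens for a typical $k$ either, because it compares a solution with the optimum for a \emph{smaller} budget, and that optimum may be arbitrarily larger.

\paragraph{Our Results.}
Suppose that an algorithm returns, for each $k\in[n]$, a set $C_k$ of at most $k$ centers. Its ratio at $k$ is
\[
\rho_k=\faircost(C_k)/\opt_k ,
\]
where $0/0=1$ and $c/0=\infty$ for $c>0$. Our main result is a lower bound on the average and on the tail of these ratios.

\begin{theorem}\label{thm:hard}
Fix $p\ge1$ and $\eps>0$. The following statements hold even when $P$ is a subset of the real line.
\begin{enumerate}
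\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm guarantees
$\frac1n\sum_{k=1}^n\rho_k\le(2-\eps)\ln\ln\ell$
on all instances with sufficiently large $\ell$.
\item[(b)] Fix $\alpha\ge2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm guarantees that $\rho_k>\alpha$ for at most $(2-\eps)n/\alpha$ values $k\in[n]$.
\end{enumerate}
With $\mathrm{RTIME}$ and $\mathrm{RP}$ in place of $\mathrm{DTIME}$ and $\mathrm{P}$, both statements hold for randomized algorithms that meet the guarantee with probability at least $1/2$.
\end{theorem}

The constant $2$ is optimal in part (a), and it is optimal in part (b) as $\alpha\to\infty$.

\begin{theorem}\label{thm:alg}
Fix $p\ge1$. The following statements hold for arbitrary metrics.
\begin{enumerate}
\item[(a)] For $\ell\ge3$, a randomized polynomial-time algorithm achieves, with high probability,
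$\frac1K\sum_{k=1}^K\rho_k\le2\ln\ln\ell+O_p(1)$
for all $K\in[n]$.
\item[(b)] A deterministic polynomial-time algorithm achieves, simultaneously for all $\alpha\ge1$ and $K\in[n]$,
\[
\bigl|\{k\le K:\ \faircost(C_k)>\alpha z_k\}\bigr|\le\Bigl(2+O_p\bigl(\alpha^{-1/(4p)}\bigr)\Bigr)\frac K\alpha ,
\]
where $z_k\le\opt_k$ is the value of the natural LP with $k$ centers.
\end{enumerate}
\end{theorem}

Thus, averaged over $k$, the guarantee of \citet{MV} can be improved exponentially, to $(2+o(1))\ln\ln\ell$, and Theorem~\ref{thm:hard} shows that this is the limit. In every instance, $99\%$ of the values of $k$ admit an $O_p(1)$-approximation, and the natural LP certifies it. Part (b) also applies to short ranges. If $\gamma\in(0,1]$ and $(1+\gamma)k\le n$, then at least half of the integers $k'\in[k,(1+\gamma)k]$ have $\rho_{k'}=O_p(1/\gamma)$. For fixed $p$, this strengthens the bicriteria theorem by replacing the benchmark $\opt_k$ with $\opt_{k'}$. Finally, Theorem~\ref{thm:gap} gives an unconditional version of the lower bound for the strengthened LP.

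The lower bound needs instances on which closing a $\mu$ fraction of the locations is hard to approximate within nearly $1/\mu$. This must hold simultaneously for all $\mu$ from $1/2$ down to $(\log\ell)^{-1+\eps}$. We obtain such instances from a new hardness result for hypergraphs with a nearly balanced $r$-coloring, in which the hyperedges have size only $r^{1+\eps}$. We then place the hypergraph on a Cantor-like set, so that the hardness recurs each time the number of centers is halved. This recurrence is the source of the constant $2$.

\paragraph{Related Work.}
Other ways around the worst-case bound are known. For fixed $p$, constant factors are achievable with $k+\ell$ centers or with a constant number of groups \citep{GSV22}, and in time exponential in $k$ \citep{GJ}. \citet{CMV} study other norms of the vector of group costs. The idea of keeping the instance adversarial and randomizing only the budget comes from the budget-smoothed analysis of submodular maximization by \citet{RZ}. In clustering, \citet{Roz} showed that $k$-means++ with a random number of centers has a constant ratio with constant probability. We are not aware of earlier results of this kind for socially fair clustering.

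The correspondence between closed locations and vertex sets that meet every hyperedge lightly was used by \citet{BCMN}. Independent sets in hypergraphs with nearly balanced colorings were shown to be hard to find by \citet{BK}, under the Unique Games Conjecture, and by \citet{GL}, under $\mathrm{P}\ne\mathrm{NP}$. These theorems treat the number of colors $r$ as a constant, which is the regime needed for Theorem~\ref{thm:hard}(b). Part (a) needs a growing $r$ and only $\exp(r^{1+\eps})$ hyperedges. Our reduction follows the standard pattern of list decoding over Label Cover, and its new ingredient is a tree-shaped test that achieves this size. Our algorithm borrows location consolidation and the nearest-neighbor forest from \citet{CGTS}, as does that of \citet{MV}. Its analysis ends with a Vitali-type covering argument.

\section{Preliminaries}\label{sec:prelim}

The exponent $p\ge1$ is fixed throughout. As is customary, we ignore the numerical precision of the values $d(u,v)^p$; no such issue arises when $p$ is an integer. We use the following Chernoff bound: if $Z$ is binomial with mean at most $\mu$ and $0<\eta\le1$, then $\Pr[Z\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}$.

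A \emph{Label Cover} instance consists of a bipartite graph with sides $V$ and $U$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{vu}:\Sigma\to\Sigma'$ for each edge $(v,u)$. A labeling $\sigma$ assigns elements of $\Sigma$ to $V$ and elements of $\Sigma'$ to $U$. It satisfies $(v,u)$ if $\pi_{vu}(\sigma(v))=\sigma(u)$. We write $\Gamma(u)\subseteq V$ for the set of neighbors of $u$.

\begin{theorem}[\citealp{ALMSS,Raz}; see \citealp{Feige} for the regular form]\label{thm:lc}
Given a 3SAT formula of size $N$ and $\tau\in(0,1/2)$, one can construct in time $N^{O(\log(1/\tau))}$ a Label Cover instance on a biregular graph, with degrees and alphabet sizes at most $(1/\tau)^{O(1)}$, such that the following holds. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $\tau$ fraction of the edges.
\end{theorem}

We will use the following standard consequence of soundness.

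\begin{claim}\label{clm:lists}
Suppose that every labeling satisfies at most a $\tau$ fraction of the edges. For each $v\in V$, let $F(v)$ and $F'(v)$ be subsets of $\Sigma$ of size at most $J$. Choose $u\in U$ uniformly, and choose $v,v'\in\Gamma(u)$ uniformly and independently. Then
\[
\Pr\bigl[\pi_{vu}(F(v))\cap\pi_{v'u}(F'(v'))\ne\emptyset\bigr]\le J^2\tau .
\]
\end{claim}
\begin{proof}
Label each $v$ with a random element of $F(v)$. For each $u$, choose a random neighbor $v'$ and label $u$ with the projection of a random element of $F'(v')$. Use an arbitrary label when a list is empty. By regularity, the expected fraction of satisfied edges is at least $J^{-2}$ times the probability in the claim.
\end{proof}

\section{LP Relaxations for a Varying Number of Centers}\label{sec:lp}

Let $z_k$ be the value of the natural relaxation with budget $k$:
\begin{align*}
\text{minimize}\quad&\max_{j\in[\ell]}\ \sum_{u,f\in P}w_j(u)\,d(u,f)^p\,x_{uf}\\
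\text{subject to}\quad&\sum_{f\in P}x_{uf}=1\quad\forall u\in P,\qquad \sum_{f\in P}y_f\le k,\qquad 0\le x_{uf}\le y_f\quad\forall u,f\in P.
\end{align*}
The strengthened relaxation of \citet{MV} takes a guess $z$ for the optimum. For each point $u$ that has positive weight in some group, it sets
\[
\Delta_z(u)=\min\Bigl\{\Delta\ge0:\ \Delta^p\max_{j}\sum_{v:\,d(u,v)\le\Delta}w_j(v)\ge z\Bigr\}
\]
and requires $x_{uf}=0$ whenever $d(u,f)>2\Delta_z(u)$. Let $\hat z_k$ be the infimum of all $z$ for which this LP has value at most $z$. Then $z_k\le\hat z_k\le\opt_k$. The next theorem, proved in Appendix~\ref{app:gap}, needs no complexity assumption.

\begin{theorem}\label{thm:gap}
For every fixed $p\ge1$ and $\eps>0$, there are instances on the line, with arbitrarily large $\ell$, for which $\frac1n\sum_{k=1}^n\opt_k/\hat z_k\ge(2-\eps)\ln\ln\ell$.
\end{theorem}

\paragraph{Outline of Our Proofs.}
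We prove Theorem~\ref{thm:hard} in two steps. Section~\ref{sec:step1} reduces 3SAT to a hypergraph problem, and Section~\ref{sec:step2} turns the hypergraph into a clustering instance. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg} and can be read independently.

\section{Step 1: Constructing Nearly Balanced Hypergraphs}\label{sec:step1}

\subsection{Overview}

Our hyperedges are multisets, and their elements are counted with multiplicity. In this section we prove the following theorem.

\begin{theorem}\label{thm:hyper}
For every integer $m\ge1$ there is a $q_0$ with the following property. Let $q\ge q_0$ be a power of two, and let $r=q^m$. Given a 3SAT formula of size $N$, one can construct in time $N^{O_m(\log q)}\cdot2^{q^{m+2}}$ a set $X$, whose size is divisible by $r$, and a family $\cE$ of hyperedges on $X$ of a common size $s\le q^{m+2}$, such that:
\begin{description}
\item[Completeness.] If the formula is satisfiable, then $X$ has a partition into $r$ color classes of equal size in which every hyperedge has at most $(1+1/m)s/r$ elements of each color.
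\item[Soundness.] Otherwise, every $S\subseteq X$ with $|S|\ge|X|/r$ contains a hyperedge.
\end{description}
\end{theorem}

To see the idea, let a vertex be a pair $(v,h)$, where $v\in V$ and $h$ hashes labels to $q$ colors. Its intended color is $h(\sigma(v))$. A natural hyperedge takes $B$ neighbors $v$ of one $u\in U$, together with $B$ hash functions for each of them. We need $B\gg q$ for two reasons. The hash values must be nearly equidistributed, and a single exceptional neighbor, whose hash values may all coincide, must be negligible. The hyperedge then has more than $q^2$ elements for $q$ colors, which would halve the bound in Theorem~\ref{thm:hard}(a).

We therefore use $m$ coordinates and arrange each hyperedge as a tree. A single level of branching chooses both the hash function of coordinate $i$ and the neighbor of coordinate $i+1$. All nodes of a level share the same $u$, so the whole level has at most one exceptional node. This gives $q^m$ colors with about $q^{m+1}$ leaves.

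\subsection{The Construction}

Set
\[
\eta=\frac1{4m^2},\quad B=q(\log_2q)^2,\quad \delta=\frac1{2(m+1)r},\quad J=\frac{4q}{\eta^2\delta},\quad \tau=\frac{\delta^{2m}}{8rmB^{2m}J^2}.
\]
Apply Theorem~\ref{thm:lc} with this $\tau$. Since $1/\tau=q^{O_m(1)}$, the degrees and alphabet sizes are $q^{O_m(1)}$. Identify $\Sigma$ with a subset of a vector space of dimension $O_m(1)$ over $\F_q$, and let $H$ be the set of affine functions from this space to $\F_q$. Then $|H|=q^{O_m(1)}$. For a uniform $h\in H$, the values $h(a)$, $a\in\Sigma$, are uniform and pairwise independent.

Let $X=(V\times H)^m$. Its size is divisible by $r$, because $q$ divides $|H|$. A \emph{prefix of depth $i\in[m]$} is any sequence $(v_1,h_1,\dots,v_{i-1},h_{i-1},v_i)$ with entries alternately in $V$ and $H$. The empty sequence is the prefix of depth $0$, and the elements of $X$ are the prefixes of depth $m+1$. Given $\bu=(u_1,\dots,u_m)\in U^m$, an \emph{extension} of a prefix of depth $i$ is obtained by appending
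\begin{itemize}
\item a vertex $v_1\in\Gamma(u_1)$, if $i=0$;
\item a pair $(h_i,v_{i+1})\in H\times\Gamma(u_{i+1})$, if $1\le i<m$;
\item a function $h_m\in H$, if $i=m$.
\end{itemize}
A \emph{$\bu$-tree} is a complete $B$-ary tree of depth $m+1$ in which the root carries the empty prefix and every other node carries an extension of its parent's prefix. Different nodes may carry the same prefix.

Consider a node $\nu$ of depth $i\in[m]$, and let $v_\nu$ be the last entry of its prefix. Each child of $\nu$ appends a function $h_i$. Define
\[
L(\nu)=\bigl\{a\in\Sigma:\ \text{for some }c\in\F_q,\text{ more than }(1+\eta)B/q\text{ children of }\nu\text{ have }h_i(a)=c\bigr\}.
\]
The tree is \emph{valid} if, for each $i\in[m]$, the sets $\pi_{v_\nu u_i}(L(\nu))$ are pairwise disjoint as $\nu$ ranges over the nodes of depth $i$. For every $\bu$ and every valid $\bu$-tree, we add to $\cE$ the multiset carried by its $s=B^{m+1}$ leaves.

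There are at most $|U|^m2^{O_m(s\log q)}$ trees, and $s\log q=o(q^{m+2})$. The validity of a tree can be checked in polynomial time. This gives the bounds on $s$ and on the running time when $q_0$ is large enough.

\subsection{Completeness}

Let $\sigma$ satisfy every edge. Give $(v_1,h_1,\dots,v_m,h_m)$ the color $(h_1(\sigma(v_1)),\dots,h_m(\sigma(v_m)))\in\F_q^m$. The $r$ color classes have equal size.

Fix a valid $\bu$-tree and a color $(c_1,\dots,c_m)$. Call a node $\nu$ of depth $i\in[m]$ \emph{exceptional} if $\sigma(v_\nu)\in L(\nu)$. For such a node, $\sigma(u_i)\in\pi_{v_\nu u_i}(L(\nu))$. By validity, each depth has at most one exceptional node.

Let $A_i$ count the nodes of depth $i$ whose prefixes satisfy $h_j(\sigma(v_j))=c_j$ for all $j<i$. A counted node has at most $(1+\eta)B/q$ counted children, unless it is exceptional, in which case it has at most $B$. Hence
\[
A_1=B,\qquad A_{i+1}\le(1+\eta)\frac Bq\,A_i+B .
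\]
For large $q$ we have $\eta B/q\ge1$, and induction gives $A_i\le B\bigl((1+2\eta)B/q\bigr)^{i-1}$. The number of leaves of our color is therefore
\[
A_{m+1}\le(1+2\eta)^m\frac sr\le e^{1/(2m)}\frac sr\le\Bigl(1+\frac1m\Bigr)\frac sr .
\]

\subsection{Soundness}

Suppose that the formula is unsatisfiable, and let $|S|\ge|X|/r$. Given $\bu$, we define \emph{good} prefixes by backward induction. A prefix of depth $m+1$ is good if it belongs to $S$. A shorter prefix is good if at least a $\delta$ fraction of its extensions are good.

\begin{claim}\label{clm:root}
The empty prefix is good for at least a $1/(2r)$ fraction of the tuples $\bu\in U^m$.
\end{claim}
\begin{proof}
Choose $\bu$ uniformly, and extend the empty prefix uniformly at random $m+1$ times. By biregularity the result is uniform in $X$, so it lies in $S$ with probability at least $1/r$. If the empty prefix is not good, then reaching $S$ requires a step from a prefix that is not good to one that is. Given any such $\bu$, this has probability at most $(m+1)\delta=1/(2r)$.
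\end{proof}

For a good prefix $\zeta$ of depth $i\in[m]$, let $h_i$ be the function appended in a uniformly random \emph{good} extension of $\zeta$, and define
\[
\Lambda(\zeta)=\bigl\{a\in\Sigma:\ \Pr[h_i(a)=c]>(1+\eta/2)/q\ \text{ for some }c\in\F_q\bigr\}.
\]
If $\zeta$ is not good, let $\Lambda(\zeta)=\emptyset$. Note that $\Lambda(\zeta)$ is determined by $\zeta$ and $u_{i+1},\dots,u_m$. In particular, it does not depend on $u_i$.

\begin{claim}\label{clm:bessel}
$|\Lambda(\zeta)|\le J$.
\end{claim}
\begin{proof}
Assume that $\zeta$ is good, and let $\psi$ be the density of $h_i$ with respect to the uniform distribution on $H$. Then $\psi\le1/\delta$ and $\E\psi=1$, so $\E\psi^2\le1/\delta$. For $a\in\Lambda(\zeta)$ with witness $c_a$, let $g_a(h)=\mathbf 1[h(a)=c_a]-1/q$. By pairwise independence, these functions are orthogonal. They satisfy $\E g_a^2\le1/q$ and $\E[\psi g_a]>\eta/(2q)$. Bessel's inequality gives $|\Lambda(\zeta)|\cdot\eta^2/(4q)\le1/\delta$.
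\end{proof}

We now build a random tree. Choose $\bu$ uniformly among the tuples for which the empty prefix is good. Then, going down from the root, give each node $B$ independent, uniformly random good extensions as its children. All leaves lie in $S$, so it suffices to show that the tree is valid with positive probability. Let $\zeta_\nu$ denote the prefix at node $\nu$.

\begin{lemma}\label{lem:contain}
With probability at least $3/4$, we have $L(\nu)\subseteq\Lambda(\zeta_\nu)$ for all nodes $\nu$ of depth $1,\dots,m$.
\end{lemma}
\begin{proof}
Condition on $\bu$ and $\zeta_\nu$. Let $a\notin\Lambda(\zeta_\nu)$ and $c\in\F_q$. The number of children whose appended function maps $a$ to $c$ is binomial, with mean at most $\mu=(1+\eta/2)B/q$. Since $(1+\eta/3)\mu\le(1+\eta)B/q$, this number exceeds $(1+\eta)B/q$ with probability at most $\exp(-\eta^2(\log_2q)^2/27)$. There are $q^{O_m(1)}$ triples $(\nu,a,c)$, so the union bound proves the lemma for large $q$.
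\end{proof}

\begin{lemma}\label{lem:disjoint}
With probability at least $3/4$, for every $i\in[m]$ the sets $\pi_{v_\nu u_i}(\Lambda(\zeta_\nu))$ are pairwise disjoint as $\nu$ ranges over the nodes of depth $i$.
\end{lemma}
\begin{proof}
Fix two distinct nodes $\nu,\nu'$ of depth $i$. Whether their sets intersect is determined by $\bu$ and by the prefixes on the paths from the root to $\nu$ and $\nu'$. These paths have at most $2m$ nodes besides the root.

We compare our process with the \emph{free} process, in which $\bu$ is uniform in $U^m$ and each child is a uniformly random extension, good or not. By Claim~\ref{clm:root} and the definition of goodness, each outcome for $\bu$ and the two paths is at most $2r\delta^{-2m}$ times as likely in our process as in the free one.

In the free process, condition on all $u_j$ with $j\ne i$, and on all entries of $\zeta_\nu$ and $\zeta_{\nu'}$ except the last ones. Then $u_i$ is still uniform, and $v_\nu,v_{\nu'}$ are independent uniform neighbors of $u_i$. The lists do not depend on $u_i$, so $\Lambda(\zeta_\nu)=F(v_\nu)$ and $\Lambda(\zeta_{\nu'})=F'(v_{\nu'})$ for functions $F,F'$ that the conditioning fixes. By Claims~\ref{clm:lists} and~\ref{clm:bessel}, the projected lists intersect with probability at most $J^2\tau$.

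There are at most $mB^{2m}$ pairs $\nu,\nu'$. The total failure probability in our process is thus at most $mB^{2m}\cdot2r\delta^{-2m}\cdot J^2\tau=1/4$.
\end{proof}

With probability at least $1/2$, the events of both lemmas occur, and then the tree is valid. Hence $S$ contains a hyperedge. This completes the proof of Theorem~\ref{thm:hyper}.

\section{Step 2: Placing the Hypergraph on the Line}\label{sec:step2}

Take $X$ and $\cE$ from Theorem~\ref{thm:hyper}, with $r\ge4$. We may assume that $\cE\ne\emptyset$, since otherwise soundness shows that the formula is satisfiable. Identify $X$ with $\{1,\dots,|X|\}$, and let $\xi=1/(mr)$. The point set is $P=X\times\{0,1\}^m$, and we place the point $(x,\omega)$ at
\[
x+\sum_{j=1}^m\omega_j\xi^j\in\mathbb{R}.
\]
There is one group for each pair $(e,\omega)\in\cE\times\{0,1\}^m$. It gives the point $(x,\omega)$ a weight equal to the multiplicity of $x$ in $e$ divided by $s$, and gives weight $0$ to all points with a different $\omega$. Every group has total weight $1$.

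For $i\in[m]$, a \emph{level-$i$ cell} consists of the points with given values of $x,\omega_1,\dots,\omega_i$. There are $n_i=2^i|X|$ such cells, and $n_m=n$. Two level-$i$ cells are \emph{siblings} if they differ only in $\omega_i$. Since $\sum_{j>i}\xi^j\le2\xi^{i+1}$ for all $i\ge0$,
\begin{itemize}
\item points in the same level-$i$ cell are at distance at most $2\xi^{i+1}$;
\item points in sibling level-$i$ cells are at distance at most $(1+2\xi)\xi^i$;
\item points in distinct level-$i$ cells are at distance at least $(1-2\xi)\xi^i$.
\end{itemize}
For $i\in[m]$ and integers $2\le t\le r/2$, define the block of budgets
\[
I_{i,t}=\bigl\{k:\ (t-1)n_i/r<n_i-k\le tn_i/r\bigr\}.
\]
It consists of $n_i/r$ integers from $[n_i/2,n_i)$, and the blocks are pairwise disjoint. Let
\[
\beta_i=\bigl((1-2\xi)\xi^i\bigr)^p,\qquad \kappa=\Bigl(1+\frac2m\Bigr)\Bigl(\frac{2m+1}{2m-1}\Bigr)^p .
\]
Note that $\kappa\to1$ as $m\to\infty$. From $(2\xi)^p\le t/(mr)$ and $2\xi\le1/(2m)$, we get
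\begin{equation}\label{eq:yes}
(2\xi^{i+1})^p+\Bigl(1+\frac1m\Bigr)\frac tr\bigl((1+2\xi)\xi^i\bigr)^p\le\kappa\,\frac tr\,\beta_i .
\end{equation}

\begin{lemma}\label{lem:yes}
If the completeness property holds, then $\opt_k\le\kappa(t/r)\beta_i$ for all $k\in I_{i,t}$.
\end{lemma}
\begin{proof}
Number the colors $1,\dots,r$. Close the cell $(x,\omega_1,\dots,\omega_i)$ if the color of $x$ lies in $\{\omega_ir/2+1,\dots,\omega_ir/2+t\}$. This closes exactly $tn_i/r$ cells, no two of which are siblings. Put one center in every other level-$i$ cell, which uses at most $k$ centers. All points of a group have the same $\omega_i$, so its points in closed cells come from $t$ colors. They have total weight at most $(1+1/m)t/r$, and the centers in the sibling cells serve them. Every other point has a center in its own cell. The bound now follows from~\eqref{eq:yes}.
\end{proof}

Say that a set of centers $C$ \emph{fails at level $i$} if, for some group, all points of positive weight lie in level-$i$ cells that contain no center. In that case $\faircost(C)\ge\beta_i$.

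\begin{lemma}\label{lem:no}
If the soundness property holds and $k\in I_{i,t}$, then every set of at most $k$ centers fails at level $i$.
\end{lemma}
\begin{proof}
More than $n_i/r$ level-$i$ cells contain no center. So for some $\omega_1,\dots,\omega_i$, the set $S$ of all $x$ for which the cell $(x,\omega_1,\dots,\omega_i)$ has no center satisfies $|S|\ge|X|/r$. This set contains a hyperedge $e$. The group $(e,\omega)$ is as required for any $\omega$ that begins with $\omega_1,\dots,\omega_i$.
\end{proof}

For each $t$, the blocks $I_{1,t},\dots,I_{m,t}$ together contain $2(1-2^{-m})n/r$ budgets. Therefore
\begin{equation}\label{eq:sum}
\frac1n\sum_{i=1}^m\sum_{t=2}^{r/2}|I_{i,t}|\cdot\frac r{\kappa t}
=\frac{2(1-2^{-m})}{\kappa}\sum_{t=2}^{r/2}\frac1t
\ge\frac{2(1-2^{-m})}{\kappa}\ln\frac r4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a formula, build the instance above and run the supposed algorithm. Accept if, for some $i$, $t$ and $k\in I_{i,t}$, the set $C_k$ does not fail at level $i$. By Lemma~\ref{lem:no}, we never accept an unsatisfiable formula. If we reject a satisfiable formula, then Lemma~\ref{lem:yes} gives
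\begin{equation}\label{eq:ratios}
\rho_k\ge\frac r{\kappa t}\qquad\text{for all }i,\ t\text{ and }k\in I_{i,t}.
\end{equation}
It remains to choose the parameters so that \eqref{eq:ratios} contradicts the guarantee of the algorithm. In both parts, $m$ is a large constant that depends on $p$ and $\eps$.

(a) Let $q$ be the largest power of two with $q^{m+2}\le\log_2N$. The reduction takes time $N^{O(\log\log N)}$. Duplicate groups if necessary so that $\ell\ge N$. Then $\ln\ln\ell=(1+o(1))\ln\ln N$ and $\ln r=(\frac m{m+2}-o(1))\ln\ln N$. By \eqref{eq:sum} and \eqref{eq:ratios},
\[
\frac1n\sum_{k=1}^n\rho_k\ge\Bigl(\frac{2(1-2^{-m})}{\kappa}\cdot\frac m{m+2}-o(1)\Bigr)\ln\ln\ell>(2-\eps)\ln\ln\ell
\]
for large $m$ and $N$.

(b) Let $q$ be a large constant, so that the reduction takes polynomial time. At least $r/(\kappa\alpha)-2$ integers $t$ satisfy $2\le t<r/(\kappa\alpha)$, and all of them are at most $r/2$ because $\alpha\ge2$. By \eqref{eq:ratios}, the fraction of budgets with $\rho_k>\alpha$ is at least
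\[
2(1-2^{-m})\Bigl(\frac1{\kappa\alpha}-\frac2r\Bigr)>\frac{2-\eps}{\alpha}
\]
for large $m$ and $q$.

If the algorithm is randomized, the same test decides 3SAT with one-sided error.
\end{proof}

\begin{remark}
All weights in the construction are multiples of $1/s$. If points may coincide, we can replace each group by $s$ points of its own, each of weight $1/s$. So Theorem~\ref{thm:hard} also holds for disjoint groups that are charged their average cost, with $n$ denoting the number of distinct locations.
\end{remark}

\section{Deterministic Rounding for Most Values of $k$}\label{sec:alg}

\subsection{The Algorithm}

Fix $k$ and an optimal solution $(x,y)$ of the natural LP. Let $\R(u)=(\sum_fd(u,f)^px_{uf})^{1/p}$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\sum_{f:\ d(u,f)>t\R(u)}x_{uf}\le t^{-p}\qquad\text{for all }t>0 .
\end{equation}
Say that $C$ has \emph{stretch} $t$ if $d(u,C)\le t\R(u)$ for all $u\in P$. Since $\sum_uw_j(u)\R(u)^p\le z_k$ for every $j$, such a set has fair cost at most $t^pz_k$. Given parameters $\lambda,t\ge0$, we form three sets of centers. All ties are broken by fixed rules.

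\paragraph{Consolidation.}
Start with $P'=\emptyset$ and scan $P$ in nondecreasing order of $\R$. Add $u$ to $P'$ unless some point already in $P'$ is within distance $\lambda\R(u)$ of it. For $v\in P'$, let $D_v=d(v,P'\setminus\{v\})$. Distinct points $v,v'\in P'$ satisfy $d(v,v')>\lambda\max(\R(v),\R(v'))$, so $D_v>\lambda\R(v)$.

\paragraph{Thinning.}
Order the pairs of points of $P'$ by distance, and join each point to its partner in the first pair that contains it. The resulting graph is a forest, because the last pair on a cycle would be chosen by neither of its endpoints. Color the forest properly with two colors. Let $T(t)=\{v\in P':D_v\le t\R(v)\}$, and delete from $P'$ the larger of the two color classes of $T(t)$.

\paragraph{Merging.}
Call distinct points $v,v'\in P'$ \emph{$t$-compatible} if some $f\in P$ satisfies $d(v,f)\le t\R(v)$ and $d(v',f)\le t\R(v')$. Find a maximal matching $M(t)$ of $t$-compatible pairs. Starting again from $P'$, replace each matched pair by such a point $f$.

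\begin{claim}\label{clm:ops}
The set $P'$ has stretch $\lambda$. Thinning and merging give sets of stretch $\lambda+t$, with at most $|P'|-\lceil|T(t)|/2\rceil$ and $|P'|-|M(t)|$ centers, respectively.
\end{claim}
\begin{proof}
Every $u\in P$ is within distance $\lambda\R(u)$ of a point $v\in P'$ with $\R(v)\le\R(u)$. After either operation, $v$ has a center within distance $t\R(v)$. For thinning, this is because the partner of a deleted point has the other color and is kept. The bounds on the sizes are immediate.
\end{proof}

The algorithm collects into one \emph{pool} all singletons and all of these sets, for every $k\in[n]$ and all $\lambda,t\ge0$. The sets depend on $\lambda$ and $t$ only through comparisons with the ratios $d(u,f)/\R(u)$. Hence $O(n^2)$ values of each parameter suffice for each $k$, and the pool can be built in polynomial time. The output $C_k$ is the cheapest set in the pool with at most $k$ centers. Write $a_k=\faircost(C_k)$, so that $a_1\ge a_2\ge\dots\ge a_n$.

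\subsection{Counting the Bad Budgets}

Fix $\alpha$, and call $k$ \emph{bad} if $a_k>\alpha z_k$. Let $\theta=\alpha^{-1/(4p)}$. We assume that $\theta\le1/(16p)$. Otherwise $\alpha=O_p(1)$, and Theorem~\ref{thm:alg}(b) is trivial.

The next lemma says that the cost drops sharply after a bad budget. It also charges the number of steps until this drop to smaller budgets $j$. A budget $j$ is charged very little if $a_j$ is much larger than $\alpha z_k$.

\begin{lemma}\label{lem:key}
If $k$ is bad, then there is an integer $k'$ with $k<k'\le n$ such that $a_{k'}\le\theta^{2p}\alpha z_k$ and
\[
k'-k\le\frac{2+O_p(\theta)}{\alpha}\sum_{j=1}^{k-1}c_{jk},
\qquad\text{where }\ c_{jk}=\min\Bigl\{1,\Bigl(\frac2\theta\Bigr)^p\frac{\alpha z_k}{a_j}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Note that $a_j\ge a_k>0$ for $j<k$. We use the LP solution for budget $k$, and set
\[
\lambda=\theta^{-2},\qquad b=(1-2\theta)\theta^{-4},\qquad b'=b/(1-\theta).
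\]
Then $\lambda+b'\le(\theta^2+1-\theta)\theta^{-4}\le\alpha^{1/p}$. Since $k$ is bad, every set in the pool with stretch $\alpha^{1/p}$ has more than $k$ centers. Let $k'=|P'|$ and $g=k'-k$. Claim~\ref{clm:ops} gives
\[
g>0,\qquad a_{k'}\le\lambda^pz_k=\theta^{2p}\alpha z_k,\qquad |T(b')|<2g,\qquad |M(b)|<g .
\]
Let $Q$ consist of $T(b')$ and the points matched by $M(b)$. Then $|Q|<4g$.

\emph{Bounding $g$ by the mass of far assignments.}
Call a pair $(v,f)\in P'\times P$ \emph{inner} if $d(v,f)\le\theta D_v$, and \emph{outer} otherwise. An outer pair is \emph{far} if $d(v,f)>b\R(v)$. The mass of a pair is $x_{vf}$, so all pairs together have mass $k'$. Let $t_v=D_v/\R(v)\in(\lambda,\infty]$. By \eqref{eq:markov}, the outer pairs of $v$ have mass at most $(\theta\lambda)^{-p}\le\theta$, and its far pairs have mass at most
\[
\phi(t_v),\qquad\text{where }\ \phi(t)=\min\{b^{-p},(\theta t)^{-p}\}\ \text{ and }\ \phi(\infty)=0 .
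\]
Discard all far pairs, and all outer pairs of the points in $Q$. We claim that each $f$ lies in at most one remaining pair. Suppose that $(v,f)$ and $(v',f)$ both remain, where $v\ne v'$.
\begin{itemize}
\item If both are inner, then $d(v,v')\le\theta D_v+\theta D_{v'}\le2\theta\,d(v,v')$, which is impossible.
\item If both are outer, then $v$ and $v'$ are $b$-compatible and unmatched. This contradicts the maximality of $M(b)$.
\item If $(v,f)$ is outer and $(v',f)$ is inner, then $d(v,v')\le b\R(v)+\theta\,d(v,v')$. Hence $D_v\le b'\R(v)$, so $v\in Q$ and the pair $(v,f)$ was discarded.
\end{itemize}
The remaining mass is therefore at most $\sum_fy_f\le k$. It follows that
\begin{equation}\label{eq:g}
g\le4\theta g+\sum_{v\in P'}\phi(t_v).
\end{equation}

\emph{Charging the far mass to smaller budgets.}
Sort the numbers $t_v$ as $t_1\le\dots\le t_{k'}$, and associate index $i$ with the budget $j=k'-\lceil i/2\rceil$. Since $k'\ge2$, we have $1\le j<k'$. Each $j$ is associated with at most two indices. At most $2g$ indices have $j\ge k$, and for them we use $\phi(t_i)\le b^{-p}$.

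Suppose that $j<k$ and $t_i<\infty$. We have $|T(t_i)|\ge i$, so thinning with parameter $t_i$ leaves at most $j$ centers, with stretch $\lambda+t_i\le2t_i$. Thus $a_j\le(2t_i)^pz_k$, that is, $(\theta t_i)^{-p}\le(2/\theta)^pz_k/a_j$. As $b^p\le\alpha$, this gives $\phi(t_i)\le b^{-p}c_{jk}$. The same bound is trivial when $t_i=\infty$. Substituting into \eqref{eq:g}, we get
\[
(1-4\theta-2b^{-p})\,g\le2b^{-p}\sum_{j<k}c_{jk}.
\]
Finally, $b^{-p}\le\frac1{(1-2p\theta)\alpha}\le\frac87\theta$. Hence $g\le\frac{2}{(1-7\theta)(1-2p\theta)\alpha}\sum_{j<k}c_{jk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first prove (b). We may assume that some budget in $[K]$ is bad. Let $k_1$ be the least one. Given $k_i$, let $k_i'$ be the integer from Lemma~\ref{lem:key}, and let $k_{i+1}$ be the least bad budget in $[k_i',K]$. Stop when there is none. The intervals $[k_i,k_i')$ cover all bad budgets in $[K]$. Moreover,
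\[
\alpha z_{k_{i+1}}<a_{k_{i+1}}\le a_{k_i'}\le\theta^{2p}\alpha z_{k_i},
\]
so the values $z_{k_i}$ decrease geometrically.

Fix a budget $j$ that is smaller than some $k_i$, and take the least such $i$. Then $a_j\ge a_{k_i}>\alpha z_{k_i}$, and so $c_{j,k_{i+h}}\le(2/\theta)^p\theta^{2ph}$ for all $h\ge1$. The total charge to $j$ is therefore
\[
\sum_{i':\,k_{i'}>j}c_{j,k_{i'}}\le1+\frac{(2\theta)^p}{1-\theta^{2p}}=1+O(\theta).
\]
Only budgets $j<K$ are charged. Summing Lemma~\ref{lem:key} over $i$, we find that the number of bad budgets in $[K]$ is at most $\sum_i(k_i'-k_i)\le(2+O_p(\theta))K/\alpha$.

For (a), we also run, for every $k$, the randomized $e^{O(p)}\frac{\log\ell}{\log\log\ell}$-approximation algorithm of \citet{MV}, and keep the better of the two solutions. With high probability, all ratios are then at most some $L=O_p(\ln\ell)$. By part (b),
\[
\frac1K\sum_{k=1}^K\rho_k\le1+\int_1^L\frac{2+O_p(\alpha^{-1/(4p)})}{\alpha}\,d\alpha
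\le2\ln L+O_p(1)\le2\ln\ln\ell+O_p(1).\qedhere
\]
\end{proof}

\begin{remark}
The proof of part (b) uses only one property of the objective: a set of stretch $t$ costs at most $t^pz_k$. It therefore applies to any monotone norm of the vector $(d(u,C)^p)_{u\in P}$, provided that the norm can be evaluated and its natural convex relaxation can be solved in polynomial time.
\end{remark}

\appendix
\section{Average Integrality Gap of the Strengthened Relaxation}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $r\ge4$ be even, let $X=[r^2]$, and let $\cE$ consist of all $r$-element subsets of $X$, so that $s=r$. Complete hypergraphs of this kind also underlie the gap instances of \citet{BCMN} and \citet{MV}. Apply the construction of Section~\ref{sec:step2} with a large constant $m$. Every set of $|X|/r$ vertices is a hyperedge, so the soundness property holds. By Lemma~\ref{lem:no}, $\opt_k\ge\beta_i$ for all $k\in I_{i,t}$.

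For $k\in I_{i,t}$, choose one point in each level-$i$ cell and open it to extent $1-t/r$. The total opening is at most $k$. Assign every point to extent $1-t/r$ to the chosen point of its own cell, and to extent $t/r\le1-t/r$ to that of the sibling cell. By \eqref{eq:yes}, this solution costs at most $z=\kappa(t/r)\beta_i$.

We check the additional constraints for this $z$. Every assignment has length at most $D=(1+2\xi)\xi^i<1/2$. The points of a group are at distance at least $1$ from each other, so a ball of radius $\Delta<D$ contains weight at most $1/r$ of any group. Since $\Delta^p/r<D^p/r\le z$, we have $\Delta_z(u)\ge D$ for every $u$. The solution is therefore feasible for the strengthened LP, and $\hat z_k\le z$.

We conclude that $\opt_k/\hat z_k\ge r/(\kappa t)$ for $k\in I_{i,t}$. By \eqref{eq:sum}, the average gap is at least $\frac{2(1-2^{-m})}{\kappa}\ln\frac r4$. The number of groups is $\ell=2^m\binom{r^2}{r}$, so $\ln\ln\ell=(1+o(1))\ln r$ as $r\to\infty$. Taking first $m$ and then $r$ large enough proves the theorem.
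\end{proof}

\end{document}
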